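Claude

*Autonomous unpublished manuscript*

УДК 519.21

# THE CRITICAL SMOOTHNESS OF THE GAIN IN STOCHASTIC APPROXIMATION WITH IMPULSIVE MARKOV PERTURBATIONS

A theorem of Chabanyuk and Semenyuk states that, under Lyapunov conditions involving the potential of the switching process, stochastic approximation with impulsive Markov perturbations converges for every Robbins–Monro gain once the series parameter is small. We give a scalar counterexample, with a bounded smooth regression function whose derivative is unbounded. We then add one condition, which keeps the perturbed Lyapunov function positive, and find all bounded gains for which the statement is true in every dimension. They are the gains whose relative mean modulus of continuity is $o(h^{1/4})$. Every other bounded gain fails already in $R^3$, with four switching states.

Key words: *stochastic approximation procedure, Markov switching, impulsive perturbation, perturbed Lyapunov function, modulus of continuity.*

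**Introduction.** Chabanyuk and Semenyuk [1] study the continuous Robbins–Monro Stochastic Approximation Procedure (SAP)

$$du^\varepsilon(t)=a(t)\left[C\left(u^\varepsilon(t),x(t/\varepsilon^4)\right)dt+\varepsilon\,d\eta^\varepsilon(t)\right],\tag{1}$$

which we consider in $R^d$. The impulsive process $\eta^\varepsilon$ is described in the next section. The Markov process $x(t)$ takes values in a standard space $X$ and has the generator

$$Q\varphi(x)=q(x)\int_XP(x,dy)[\varphi(y)-\varphi(x)].$$

We assume that $0<\inf q\le\sup q<\infty$ and that the kernel $P$ is uniformly ergodic. Let $\nu$ be the stationary distribution of $x(t)$, and put $\Pi\varphi=\int\varphi\,d\nu$ and $P_t=e^{tQ}$. Doeblin's condition passes from $P$ to $P_t$, so in the supremum norm

$$\|P_t-\Pi\|\le Ke^{-\mu t},\qquad\mu>0.\tag{2}$$

The potential $R_0=\int_0^\infty(P_t-\Pi)dt$ satisfies $QR_0=\Pi-I$. The letter $K$ denotes constants that may change from line to line.

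By a *gain* (the control function of [1]) we mean a bounded measurable function $a>0$ with

$$\tau(t):=\int_0^ta(s)ds\to\infty,\qquad\int_0^\infty a^2(t)dt<\infty.$$

The theorem of [1] asserts, for $d=1$ and small $\varepsilon$, that $u^\varepsilon(t)\to0$ almost surely, with no regularity assumption on $a$. Its proof uses a perturbed Lyapunov function [2; 3] that contains $a(t)$, but it omits the time derivative of this function. We show that the assertion is false as stated, and we determine the regularity of the gain needed for it to hold in all dimensions.

Sufficient conditions for related switched procedures are given in [4; 5]. The recent stability theorems for discrete recursions with Markov noise [6; 7; 8] assume a globally Lipschitz regression function and regular step sizes. The counterexample in [6] concerns moments, and its chain is not uniformly ergodic. Korostelev's criterion for white noise [9] restricts the size of the gain, whereas ours restricts its oscillation. Our convergence theorem needs no global Lipschitz condition and covers some nowhere differentiable gains.

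**Impulsive Perturbation Process.** While $x(t/\varepsilon^4)=x$, the process $\eta^\varepsilon$ has independent increments and the generator

$$\Gamma^\varepsilon\varphi(u)=\varepsilon^{-4}\int[\varphi(u+\varepsilon^2v)-\varphi(u)]\Gamma(dv;x)=\left(\varepsilon^{-2}\Gamma_1+\Gamma_2+\varepsilon^2\gamma^\varepsilon\right)\varphi(u).$$

The second equality defines the remainder $\gamma^\varepsilon$, with

$$\Gamma_1\varphi=b_1(x)\cdot\nabla\varphi,\qquad b_1(x)=\int v\,\Gamma(dv;x),\qquad\Gamma_2\varphi=\frac12\int v^{\top}(\nabla^2\varphi)v\,\Gamma(dv;x).$$

We assume that $\sup_x\int(|v|+|v|^2)\Gamma(dv;x)<\infty$ and that the balance condition $\Pi b_1=0$ holds.

**Stochastic Approximation Procedure behaviour.** Let $C(\cdot,x)\in C^2$, and let $C$ and its first two derivatives in $u$ be bounded on compact sets, uniformly in $x$. Let $V\in C^3(R^d)$ vanish at $0$, be positive elsewhere, and tend to infinity with $|u|$. Put

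$$\mathrm C\varphi=C(u,x)\cdot\nabla\varphi,\qquad\widehat{\mathrm C}V=\Pi\mathrm CV,\qquad V_0=R_0(\mathrm C-\widehat{\mathrm C})V,\qquad V_1=R_0\Gamma_1V.$$

We call the system *admissible* if, for some such $V$ and some $c>0$,

$$\begin{aligned}
&A1:\ \widehat{\mathrm C}V\le-cV;\\
&A2:\ |\mathrm CV_i|+|\Gamma_1V_i|\le K(1+V),\quad i=0,1;\\
&A3:\ |\Gamma_2\varphi|+|\gamma^\varepsilon\varphi|\le K(1+V),\quad\varphi\in\{V,V_0,V_1\},\ 0<\varepsilon\le1;\\
&A4:\ |V_0|+|V_1|\le K(1+V).
\end{aligned}$$

Conditions A1–A3 are C1–C11 of [1], with constants independent of $\varepsilon$. Condition A4 is our addition. All the counterexamples below satisfy it.

The *relative mean modulus of continuity* of a gain is

$$\omega(h)=\liminf_{T\to\infty}\frac1{\tau(T)}\int_0^T|a_h(t)-a(t)|dt,\qquad\text{where}\quad a_h(t)=\int_0^\infty e^{-s}a(t+hs)ds.$$

The function $a_h$ is Lipschitz, and

$$0<a_h\le\sup a,\qquad a_h\in L^2,\qquad ha_h'=a_h-a\ \text{ a.e.}\tag{3}$$

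Call a gain *reliable* if for every admissible system, in any dimension, there is $\varepsilon_0>0$ such that $\mathsf P\{\lim_{t\to\infty}u^\varepsilon(t)=0\}=1$ for all $\varepsilon<\varepsilon_0$ and all initial values.

**Theorem 1.** (a) If $\omega(h)=o(h^{1/4})$ as $h\to0$, then the gain is reliable.

(b) Otherwise it is not reliable. There are then a sequence $\varepsilon_k\to0$ and an admissible system in $R^3$ such that, for every $k$ and every initial state $x$,

$$\sup_u\mathsf P_{u,x}\left\{\lim_{t\to\infty}|u^{\varepsilon_k}(t)|=\infty\right\}=1.$$

This system has four states, a $C^\infty$ regression function and bounded impulses, and it satisfies $\mathrm CV\le-V$ in every state.

(c) If only systems with $b_1\equiv0$ are allowed in the definition of reliability, then the necessary and sufficient condition is $\omega(h)\to0$ as $h\to0$.

**Theorem 2.** There exist an admissible system with $d=1$ and a gain with the following properties. The switching is reversible, the regression function is bounded and $C^\infty$ in $u$, and the impulses are bounded and symmetric. The gain is $C^\infty$ and tends to zero with all its derivatives. For every $\varepsilon>0$ and all initial values,

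$$\mathsf P_{u,x}\left\{\lim_{t\to\infty}u^\varepsilon(t)=+\infty\right\}>0,$$

and this probability tends to $1$ as $u\to+\infty$.

Besides C1–C11 and the balance conditions, [1] asks that $C$ be three times differentiable in $u$ and uniformly bounded in $x$. Theorem 2 therefore contradicts the theorem of [1] as stated. The derivatives of $C$ in our example are bounded on compact sets, uniformly in $x$, but not on the whole line.

A gain of finite total variation has $\omega\equiv0$ and is reliable. For periodic modulations the criterion takes a familiar form.

**Corollary.** Let $a(t)=p(t)/(1+t)$, where $p$ is measurable, positive, bounded and $1$-periodic. This gain is reliable if and only if

$$\int_0^1|p(t+h)-p(t)|dt=o(h^{1/4}).$$

In particular, let $p(t)=A+\sum_{n\ge0}2^{-n\alpha}\cos(2^{n+1}\pi t)$, with $0<\alpha<1$ and $A>\sum_{n\ge0}2^{-n\alpha}$. Then the gain is reliable exactly when $\alpha>1/4$.

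**Proof.** We have $a_h(t)=p_h(t)/(1+t)+O(t^{-2})$. Hence $\omega(h)=\|p_h-p\|/\|p\|$, with norms in $L^1(0,1)$. The first statement follows from Theorem 1 and the inequalities

$$\|p_h-p\|\le\int_0^\infty e^{-s}\|p(\cdot+hs)-p\|ds,\qquad\|p(\cdot+h)-p\|\le2\|p_h-p\|+h\|p_h'\|=3\|p_h-p\|.$$

The Weierstrass function $p$ is Hölder continuous of order $\alpha$. For $h=2^{-n-1}$, the Fourier coefficient at frequency $2^n$ gives $\|p(\cdot+h)-p\|\ge(2h)^\alpha$. ∎

From now on $h=\varepsilon^4$, $x_t=x(t/h)$ and $u_t=u^\varepsilon(t)$. We prove part (a) by showing recurrence and then local convergence, a standard scheme [10].

**Lemma 1.** The generator of $(t,u_t,x_t)$ is

$$\mathrm L=\partial_t+h^{-1}Q+a\mathrm C+\varepsilon^{-1}a\Gamma_1+\varepsilon^2a^2D_{\varepsilon^3a},\tag{4}$$

where

$$D_s\varphi=s^{-2}\int[\varphi(u+sv)-\varphi(u)-sv\cdot\nabla\varphi(u)]\Gamma(dv;x)=(\Gamma_2+s\gamma^{\sqrt s})\varphi.$$

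**Proof.** The process $u_t$ has drift $aC$ and makes jumps $\varepsilon^3a(t)v$ with intensity $\varepsilon^{-4}\Gamma(dv;x_t)$. Separating the linear part of the jump term gives (4). ∎

The gain multiplies the size of the jumps, not their intensity, so (4) differs from formula (12) of [1].

For each test function below, $\varphi(t,u_t,x_t)-\int_0^t\mathrm L\varphi\,ds$ is a local martingale up to explosion. Each of them is either bounded or dominated by $K(1+V)$. In the second case we shall have $\varepsilon^3\sup a\le1$. The large jumps are then integrable, since by A3 the integral $\int_{|v|>1}V(u+sv)\Gamma(dv;x)$ is locally bounded in $u$, uniformly in $x$ and $s\le1$.

The next lemma is Kushner's construction of a perturbation that depends on the future gain (see [10]).

**Lemma 2.** Let $k\in L^2\cap L^\infty$. Let $G(u,x)$ be bounded together with two derivatives in $u$, and let $\Pi G=0$. Put

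$$\Theta(t,u,x)=\int_0^\infty k(t+s)P_{s/h}G(u,x)ds,\qquad\bar k(t)=\int_0^\infty|k(t+s)|e^{-\mu s/h}ds.$$

Then $(\partial_t+h^{-1}Q)\Theta=-kG$ for a.e. $t$. The function $\Theta$ and its first two derivatives in $u$ are bounded by $K\bar k$, where $\bar k\in L^2$ and $\bar k(t)\to0$. If $G$ does not depend on $u$, then $\int_0^tk(s)G(x_s)ds$ converges almost surely.

**Proof.** For the identity, differentiate $\Theta=\int_t^\infty k(r)P_{(r-t)/h}G\,dr$. The bounds follow from (2) and the Minkowski and Cauchy–Schwarz inequalities. If $G=G(x)$, then $\Theta(t,x_t)+\int_0^tkG\,ds$ is a martingale with predictable quadratic variation at most $K\int_0^\infty\bar k^2dt$. It converges, and $\Theta(t,x_t)\to0$. ∎

**Lemma 3.** Suppose that the solution of an admissible system does not explode. Then $u_t\to0$ almost surely on the event $\{\liminf_{t\to\infty}V(u_t)\le1\}$.

**Proof.** Let $U=\psi(V)$, where $\psi$ is smooth and nondecreasing, equals the identity on $[0,2]$, and is constant on $[3,\infty)$. Apply Lemma 2 with $k=a$ and $G=(\mathrm C-\widehat{\mathrm C}+\varepsilon^{-1}\Gamma_1)U$. By (4) and A1,

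$$\mathrm L(U+\Theta)\le-ca\psi'(V)V+\rho(t),\qquad\rho=K(a^2+a\bar a)\in L^1.$$

Thus $U+\Theta+\int_0^t(ca\psi'(V)V-\rho)ds$ is a local supermartingale bounded below, and it converges. It follows that $\int_0^\infty a\psi'(V)V\,dt<\infty$ and that $U(u_t)$ converges. On the given event the limit is at most $1$, so $V(u_t)$ has the same limit. Since $\tau(\infty)=\infty$, the limit is zero. ∎

**Theorem 1(a) proof.** We put the smoothed gain $a_h$ into the perturbed Lyapunov function:

$$W=1+V+ha_h(t)\Phi,\qquad\Phi=V_0+\varepsilon^{-1}V_1.$$

For small $\varepsilon$ we have $\varepsilon^3\sup a\le1$ and, by A4, $\frac12(1+V)\le W\le2(1+V)$. The balance condition gives $Q\Phi=-(\mathrm C-\widehat{\mathrm C}+\varepsilon^{-1}\Gamma_1)V$. Hence, by (3) and (4),

$$\begin{aligned}\mathrm LW={}&a\widehat{\mathrm C}V+(a_h-a)(I+Q)\Phi\\&+\varepsilon^2a^2D_{\varepsilon^3a}V+ha_h\left(a\mathrm C+\varepsilon^{-1}a\Gamma_1+\varepsilon^2a^2D_{\varepsilon^3a}\right)\Phi.\end{aligned}$$

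By A2 and A3 the second line is at most $\rho W$, where $\rho=K(a^2+aa_h)\in L^1$. By A4 we have $|(I+Q)\Phi|\le K_1\varepsilon^{-1}W$, with $K_1$ independent of $\varepsilon$. Therefore

$$\mathrm LW\le\left(-\frac c4a\,\mathbf 1_{\{V\ge1\}}+K_1\varepsilon^{-1}|a_h-a|+\rho\right)W.\tag{5}$$

The coefficient of $W$ is bounded, so there is no explosion. Put

$$\Sigma(t)=\int_0^t\left(\frac c4a-K_1\varepsilon^{-1}|a_h-a|-\rho\right)ds.$$

For small $\varepsilon$ we have $K_1\varepsilon^{-1}\omega(\varepsilon^4)<c/4$, and then $\limsup_{t\to\infty}\Sigma(t)=\infty$.

Let $T_n=\inf\{t\ge n:V(u_t)\le1\}$. By (5), the process $e^\Sigma W$ stopped at $T_n$ is a nonnegative local supermartingale on $[n,\infty)$. Its paths are therefore almost surely bounded. Since $W\ge1/2$, this forces $T_n<\infty$ for every $n$, and Lemma 3 applies. ∎

**Divergence for a rough gain.** In the next example one coordinate is a clock. A second coordinate stores the sign of $a_h-a$ and sets the slope of $\ln V$ in the direction of the impulses. The drift changes the stored value without changing $V$.

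Let $X=Z/4Z$, $q=2$ and $P(x,\{x\})=P(x,\{x+1\})=1/2$, so that $Q\varphi(x)=\varphi(x+1)-\varphi(x)$. Listing values at $x=0,1,2,3$, define

$$\beta=(0,1,0,-1),\qquad\beta^+=(I+Q)\beta=(1,0,-1,0),\qquad\sigma=-Q\beta=(-1,1,1,-1).$$

Then $\Pi\sigma=0$ and $R_0\sigma=\beta$.

**Lemma 4.** For every gain and every $h>0$ there are smooth functions $f:R\to[-1,1]$ and $\lambda:R\to(0,\infty)$ with the following property. The solution of

$$\dot z_t=a(t)\,\beta^+(x_t)^2\,\lambda(\tau(t))\left[\beta^+(x_t)f(\tau(t))-z_t\right],\qquad z_0=0,\tag{6}$$

stays in $[-1,1]$ and satisfies, for every $x_0$,

$$\int_0^ta\,\sigma(x_s)(3+z_s)ds=\frac12\int_0^t|a_h-a|ds+O(1).\tag{7}$$

Here $O(1)$ denotes a process with almost surely bounded paths.

**Proof.** The interval $[-1,1]$ is invariant for (6) whenever $|f|\le1$. The map $\tau$ is a homeomorphism of $[0,\infty)$, so it carries Lebesgue measure to a locally finite measure without atoms. Approximating in $L^1$ of this measure on each interval $(j,j+1)$, choose $f$ with

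$$\int_0^\infty\left|f(\tau(t))-\operatorname{sign}(a_h(t)-a(t))\right|dt\le1.$$

Suppose that $\lambda\ge l_j$ on $[j,j+1]$. Let $x_t$ be even and $\tau(t)\in[j,j+1]$. Denote by $t'$ the later of $\tau^{-1}(j)$ and the last switching time before $t$. Then (6) gives

$$|z_t-\beta^+(x_t)f(\tau(t))|\le2e^{-l_j(\tau(t)-\tau(t'))}+l_j^{-1}\max_{[j,j+1]}|f'|.$$

By dominated convergence we can choose $l_j$ so that the expected integral of the right side over $\tau^{-1}[j,j+1]$ is at most $2^{-j}$, for each $x_0$. Fix a smooth positive $\lambda$ with these lower bounds. Then, almost surely,

$$\int_0^\infty\left|\beta^+(x_t)z_t-\beta^+(x_t)^2\operatorname{sign}(a_h-a)\right|dt<\infty.\tag{8}$$

Since $\beta(x_t)\dot z_t=0$, the bounded process $ha_h(t)\beta(x_t)z_t$ has the drift

$$(a_h-a)\beta z+a_h(Q\beta)z=(a_h-a)\beta^+z-a\sigma z.$$

Its martingale part has predictable quadratic variation at most $h\int_0^\infty a_h^2dt$. Together with (8), this gives

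$$\int_0^ta\sigma z\,ds=\int_0^t(a_h-a)\beta^+z\,ds+O(1)=\int_0^t|a_h-a|(\beta^+)^2ds+O(1).$$

To obtain (7), apply Lemma 2 to the pairs $(k,G)=(|a_h-a|,(\beta^+)^2-\frac12)$ and $(k,G)=(a,\sigma)$. ∎

**Theorem 1(b) proof.** Choose $\delta>0$ and $\varepsilon_k\to0$ with $\omega(\varepsilon_k^4)\ge\delta\varepsilon_k$ and $5\varepsilon_k^3\sup a\le1$. Let $f_k,\lambda_k$ be given by Lemma 4 for $h=\varepsilon_k^4$. Choose a smooth function $g(\theta,y,x)$ that vanishes for odd $x$ and satisfies

$$g(\theta,4k+z,x)=\beta^+(x)^2\lambda_k(\theta)\left[\beta^+(x)f_k(\theta)-z\right],\qquad|z|\le1,\ k\ge1.$$

*Construction.* Write $u=(\theta,y,\xi)$. Let $\Gamma(\cdot;x)$ be the point mass of weight $M=20/\delta$ at $(0,0,\sigma(x))$. Let $m$ be smooth and $4$-periodic, with $1\le m\le5$ and $m(y)=3+y$ on $[-1,1]$. Put $w=m(y)\xi$. In the global coordinates $(\theta,y,w)$ define

$$V=\cosh\theta+\cosh y+\cosh w-3,\qquad B=-\tanh\theta\,\partial_\theta-\tanh y\,\partial_y-\tanh w\,\partial_w,$$

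$$E_\theta=\partial_\theta-\frac{\sinh\theta}{\sinh w}\partial_w,\qquad E_y=\partial_y-\frac{\sinh y}{\sinh w}\partial_w,\qquad\Omega_L=\{w\ge|\theta|+|y|+L\}.$$

Let $0\le\chi\le1$ be smooth, equal to $1$ on $\Omega_2$ and supported in $\Omega_1$, with bounded gradient in these coordinates. The regression function is the smooth vector field

$$\mathrm C=B+\chi\left[(1+\tanh\theta)E_\theta+(g+\tanh y)E_y\right].\tag{9}$$

*Admissibility.* Since $E_\theta V=E_yV=0$, in every state

$$-(3+V)\le\mathrm CV=BV\le-V.$$

Thus A1 holds, $V_0=0$, and $V_1=M\beta(x)\partial_\xi V=M\beta(x)m(y)\sinh w$.

We have $|\partial_\xi^jV|\le5^j\cosh w\le5^j(1+V)$ for $j\ge1$. A shift of $\xi$ by at most $1$ multiplies $\cosh w$ by at most $e^5$. These facts and Taylor's formula give A3, A4 and the bound on $\Gamma_1V_1$.

It remains to bound $\mathrm CV_1$. For even $x$ we have $V_1=0$. For odd $x$ we have $g=0$, so the coefficients of (9) are bounded and $|\mathrm CV_1|\le K\cosh w$. Hence A2 holds.

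There is no explosion, because the drift decreases $V$ and the impulses have finite intensity.

*Divergence.* Fix $\varepsilon=\varepsilon_k$ and put $U=\ln(3+V)$. Then $\mathrm CU\ge-1$, $|\partial_\xi U|\le5$ and $|\partial_\xi^2U|\le50$. On $\Omega_L$,

$$|\partial_\xi U-m(y)|\le30e^{-L},\qquad|U-w|\le\ln3.$$

Fix $L\ge2$ with $30M\varepsilon^{-1}e^{-L}\le1$. Start from $(\theta,y,w)=(0,4k,w_0)$ with $w_0$ large, and let $T$ be the exit time from $\Omega_L$. For $t<T$ we have $\theta_t=\tau(t)$ and $y_t=4k+z_t$, where $z_t$ solves (6). By (7) and the definition of $\omega$,

$$M\varepsilon^{-1}\int_0^ta\sigma(x_s)(3+z_s)ds\ge5\tau(t)-\Xi\quad\text{for all }t,\tag{10}$$

where $\Xi$ is a finite random variable that does not depend on $w_0$. Applying (4) to $U$, we obtain for $t<T$

$$U(u_t)\ge U(u_0)+3\tau(t)-\Xi-K\int_0^\infty a^2ds+\mathcal M_t.$$

Here $\mathcal M$ is a martingale with $\mathsf E\mathcal M_t^2\le25M\varepsilon^2\int_0^\infty a^2ds$. By Doob's inequality,

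$$w_t\ge w_0+3\tau(t)-\Xi',\qquad t<T,$$

where $\Xi'$ is bounded in probability uniformly in $w_0$.

We also have $|\theta_t|+|y_t|\le\tau(t)+4k+1$ for $t<T$. So on the event $\{w_0-\Xi'\ge L+4k+4\}$ the path stays in $\Omega_{L+3}$ before time $T$. The jumps of $w$ are at most $1$ in size, so on this event $T=\infty$ and $w_t\to\infty$. Its probability tends to $1$ as $w_0\to\infty$. ∎

**Theorem 1(c) proof.** If $b_1\equiv0$, then $V_1=0$ and the factor $\varepsilon^{-1}$ disappears from (5). This proves sufficiency.

Conversely, let $\omega(\varepsilon_k^4)\ge\delta$ with $\varepsilon_k\to0$. Repeat the construction above with $\Gamma=0$, and add the field $M\sigma(x)\chi\,\partial_\xi=M\sigma(x)\chi m(y)\partial_w$ to (9). Then

$$\widehat{\mathrm C}V=BV,\qquad V_1=0,\qquad V_0=M\beta(x)\chi m(y)\sinh w.$$

The same check for even and odd states gives admissibility. The bound $|\mathrm CV|\le K(1+V)$ excludes explosion. Inequality (10) and the argument following it hold with $\varepsilon^{-1}$ replaced by $1$ and with $\mathcal M=0$. ∎

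**Divergence on the line.** The notation of this section is independent of the previous one. Condition A2 allows $V_0(\cdot,x)$ to change quickly only where $C(\cdot,x)$ is nearly zero. With a continuum of states, they can be brought to rest and changed in turn. The next lemma does this by a fast oscillation, as in convex integration [11]. The effect is similar to the vanishing of geodesic distance in [12].

Put $\Lambda=10^5$ and $e_j=4(\Lambda j)^{1/4}$ for $j\ge1$. Divide $[e_j,e_{j+1}]$ into an initial *window* of relative length $1/(j+1)$ and the remaining $j$-th *plateau*. The zeroth plateau is $(-\infty,e_1]$. Let $\mathbb T=R/2\pi Z$, with uniform probability measure $dz$.

**Lemma 5.** There are bounded smooth functions $F:R\times\mathbb T\to R$ and $\ell:R\to[-1,1]$ such that

$$\int_{\mathbb T}F(u,z)dz=0,\qquad|(F-\ell)\,\partial_uF|\le1,\tag{11}$$

and such that $F=(-1)^j\cos z$ and $\ell=-1$ on the $j$-th plateau.

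**Proof.** Let $\vartheta(u)$ be smooth, nondecreasing, and equal to $\pi j$ on the $j$-th plateau. For $\delta>0$ put

$$k(\phi,\psi)=\left((\cos\phi+\cos\psi)^2+\delta^2\right)^{-1/2},\qquad J(\phi)=\frac1{2\pi}\int_0^{2\pi}k(\phi,\psi)d\psi.$$

Since $|\cos\phi+\cos\psi|\le|\psi-\phi-\pi|$, we have

$$J(\phi)\ge J_\delta:=\frac1{2\pi}\int_{-\pi}^\pi(t^2+\delta^2)^{-1/2}dt,$$

and $J_\delta\to\infty$ as $\delta\to0$. The function

$$B(\phi,\psi)=\sin\phi\int_0^\psi\left(1-\frac{k(\phi,t)}{J(\phi)}\right)dt$$

is smooth, $2\pi$-periodic in both variables, odd in $\phi$, and bounded by $2\pi$. It vanishes for $\psi\in2\pi Z$.

On a given window take an even integer $N>0$, write $\phi=z+\vartheta(u)$ and $\psi=N\vartheta(u)$, and set

$$F=\cos\phi+N^{-1}B(\phi,\psi),\qquad\ell=-\cos\psi.$$

These functions join the plateau values smoothly. The mean of $F$ is zero because $B$ is odd in $\phi$. Furthermore,

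$$\partial_uF=\vartheta'\left(-\frac kJ\sin\phi+N^{-1}\partial_\phi B\right),\qquad F-\ell=\cos\phi+\cos\psi+N^{-1}B.$$

Since $k\,|\cos\phi+\cos\psi|\le1$, we get $|(F-\ell)\partial_uF|\le\vartheta'(J_\delta^{-1}+K_\delta N^{-1})$. On each window choose first $\delta$ and then $N$ so that this is at most $1$. ∎

Let $X$ be the disjoint union of $Y=\{+,-\}$, the circle $\mathbb T$, and $S=[-2,-1]\cup[1,2]$. The embedded chain moves as follows.

- From $\pm$ it goes to $\mathbb T$, with density $1\pm\cos z$.
- From $z\in\mathbb T$ it goes to $\pm$ with probability $(1\pm\cos z)/4$, and to a uniform point of $S$ with probability $1/2$.
- From $S$ it goes to a uniform point of $\mathbb T$ or of $S$, with probability $1/2$ each.

This chain is reversible for the measure that is uniform on $Y,\mathbb T,S$ with masses $1,2,2$. It is uniformly ergodic, since $P^2(x,\cdot)$ dominates one quarter of the uniform law on $S$. Put

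$$p_Y=10^{-8},\qquad p_{\mathbb T}=10^{-2},\qquad p_S=1-p_Y-p_{\mathbb T},$$

and let $q$ equal $1/p_Y$, $2/p_{\mathbb T}$ and $2/p_S$ on the three parts. Then $\nu$ is uniform on each part, with masses $p_Y,p_{\mathbb T},p_S$. For $x\in S$ let $\Gamma(\cdot;x)$ consist of unit masses at $1$ and $-1$. For other $x$ let it be zero.

For $z\in\mathbb T$ and $s\in S$ define

$$H(u,\pm)=-\tfrac14,\qquad H(u,z)=F(u,z),\qquad H(u,s)=-1.7501+\tfrac12p_S\Lambda s,$$

and put $\hat f=-0.01-200(1+\ell)$ and $f=\hat f-QH$. Direct computation gives

$$\begin{aligned}
f(u,\pm)&=\hat f(u)+10^8\left(-\tfrac14\mp\int_{\mathbb T}F(u,z)\cos z\,dz\right),\\
f(u,z)&=200\,(F(u,z)-\ell(u)),\\
f(u,s)&=\Lambda s-\kappa-200(1+\ell(u)),
\end{aligned}\tag{12}$$

where $\kappa=0.01+1.7501/p_S$, so that $p_S\kappa\le1.76$.

Finally, set $C(u,x)=\chi(u)f(u,x)$. Here $\chi$ is smooth and odd, $\chi=1$ on $[1,\infty)$, and $\chi(u)\ge\tanh(u/2)$ for $u\ge0$. The function $C$ is bounded and smooth in $u$.

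**Lemma 6.** This system is admissible with $V=\cosh u-1$.

**Proof.** We have $\widehat{\mathrm C}V=\hat f\chi\sinh u\le-0.01V$. Also $V_1=0$ and $V_0=(H-\Pi H)\chi\sinh u$, which gives A4. By (11), $\Pi H$ does not depend on $u$. The derivative $\partial_uH$ vanishes for $x\notin\mathbb T$, and $|f\partial_uH|\le200$ on $\mathbb T$ by (11) and (12). This gives A2. Impulses occur only on $S$, where $H$ does not depend on $u$, so A3 follows from Taylor's formula. ∎

The gain consists of short pulses separated by long pauses. For $n\ge1$ put

$$\alpha_n=n^{-3/4},\qquad\delta_n=1/\ln(n+2),\qquad t_n=(100n)^2-n,\qquad r_n=4n^{1/4}.$$

Take a smooth probability density $\zeta$ supported in $[0,1]$, and set

$$a(t)=e^{-t}+\sum_{n\ge1}\sum_{i=0}^{99}\frac{\alpha_n}{\delta_n}\,\zeta\!\left(\frac{t-(100n+i)^2}{\delta_n}\right).$$

The $n$-th *stage* $[t_n,t_{n+1}]$ contains $100$ pulses of length $\delta_n$. Within the stage, each pulse is preceded by a pause of length at least $n$. Over the stage, the integral of $a$ is $(100+o(1))\alpha_n$ and the integral of $a^2$ is $O(n^{-5/4})$. Thus $a$ is a gain, and it tends to zero with all its derivatives.

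Under this gain the states in $Y$ meet barriers and lose almost all of their negative contribution to the mean velocity. The states in $\mathbb T$ keep almost all of their positive contribution.

**Lemma 7.** Fix $\varepsilon>0$. Let $\Delta$ be the increment over the $n$-th stage of the solution started from $(u,x)$ at time $t_n$. For all large $n$, uniformly in $u\in[r_n-1,r_n]$ and $x\in X$,

$$\mathsf E\Delta\ge\alpha_n,\qquad\mathsf E\Delta^2\le Kn^{-5/4}.$$

**Proof.** Write $\alpha=\alpha_n$. All $o(\cdot)$ terms are uniform in the starting point. The impulsive part of $\Delta$ has mean zero and variance $O(n^{-5/4})$, and the drift part is bounded by $K\alpha$. This proves the second inequality. It also shows that

$$\mathsf E\Delta=\sum_{i=0}^{99}\mathsf EA_i+o(\alpha),$$

where $A_i$ is the integral of $aC$ over the $i$-th pulse. Since $|A_i|\le K\alpha$, we may disregard events of probability $o(1)$.

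With probability $1-o(1)$, no switch or impulse occurs during a pulse, because $\delta_n\to0$. The total variation of the path during the pauses has expectation $O(e^{-t_n})$, so it is $o(\alpha)$ with probability $1-o(1)$.

Let $x^i$ be the state at the start of pulse $i$. On the events just described, $A_i$ is the displacement of the flow $\dot u=f(u,x^i)$ in time $\alpha+o(\alpha)$, and the path stays within $K\alpha$ of its starting point. In this region the points $e_j$ are $(1+o(1))\Lambda\alpha$ apart, and the windows have length $o(\alpha)$.

Let $u^i$ be the position at the beginning of the pause before pulse $i$. By (2), the conditional law of $x^i$ given the past at that moment is within $o(1)$ of $\nu$ in total variation. We estimate the contributions of the three parts of $X$ to $\mathsf EA_i$, up to $o(\alpha)$.

*States $s\in S$.* By (12) the velocity has constant sign and modulus at least $\Lambda/2$. The flow therefore spends time $o(\alpha)$ in windows, and

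$$A_i=(\Lambda s-\kappa)\alpha+o(\alpha).\tag{13}$$

The contribution is $-p_S\kappa\alpha\ge-1.76\alpha$.

*States in $Y$.* On every second plateau the velocity equals $10^8/4-0.01>0$. The flow cannot cross such a plateau leftwards, so $A_i\ge-3\Lambda\alpha$. The contribution is at least $-3\Lambda p_Y\alpha=-0.003\alpha$.

*States $z\in\mathbb T$.* On the $j$-th plateau the velocity is $200(1+(-1)^j\cos z)\in[0,400]$. Leftward motion is thus confined to one window, and $A_i\ge-o(\alpha)$. Let $G_i$ be the event that $[u^i-\alpha,u^i+401\alpha]$ lies in one plateau. On $G_i$,

$$A_i=200(1+(-1)^j\cos z)\alpha+o(\alpha),$$

where $j$ is determined by $u^i$. The contribution is therefore at least $200p_{\mathbb T}\alpha\,\mathsf P(G_i)=2\alpha\,\mathsf P(G_i)$.

It remains to estimate $\mathsf P(G_i)$ for $i\ge1$. If $x^{i-1}=s\in S$, then (13) gives

$$u^i=u^{i-1}+(\Lambda s-\kappa)\alpha+o(\alpha).$$

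For fixed $u^{i-1}$ and uniform $s$, the main term is uniform on two intervals of length $\Lambda\alpha$. Allowing for the error term, each window excludes from $G_i$ a zone of length at most $405\alpha$. Each of the two intervals meets at most two such zones. Hence, for large $n$,

$$\mathsf P(G_i)\ge p_S(1-810/\Lambda)-o(1)\ge0.98.$$

Adding the contributions, we obtain

$$\mathsf E\Delta\ge\left(99\cdot2\cdot0.98-100\cdot1.763-o(1)\right)\alpha\ge\alpha.\qquad∎$$

**Theorem 2 proof.** Let $\Psi_n$ be the random solution map of (1) over the $n$-th stage. It is increasing, since the equation is scalar and the impulses are additive. For large $n_0$ define

$$y_{n_0}=r_{n_0},\qquad y_{n+1}=\min\{\Psi_n(y_n),r_{n+1}\},\qquad d_n=r_n-y_n\ge0.$$

If $u_{t_{n_0}}\ge r_{n_0}$, then $u_{t_n}\ge y_n$ for all $n\ge n_0$. Since $r_{n+1}-r_n\le\alpha_n$, we have

$$d_{n+1}\le(d_n+\alpha_n-\Delta_n)^+,\qquad\Delta_n=\Psi_n(y_n)-y_n.$$

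Let $\mathcal F_t$ be the natural filtration. On $\{d_n\le1\}$, Lemma 7 gives

$$\mathsf E\left[d_{n+1}^2\mid\mathcal F_{t_n}\right]\le d_n^2+Kn^{-5/4}.$$

Stopping when $d_n$ first exceeds $1$, we get

$$\mathsf P\left\{\sup_{n\ge n_0}d_n>1\ \Big|\ \mathcal F_{t_{n_0}}\right\}\le K\sum_{n\ge n_0}n^{-5/4}\le Kn_0^{-1/4}.$$

The oscillation of $u_t$ over the $n$-th stage tends to zero almost surely, because $C$ is bounded and $\varepsilon\int_0^ta\,d\eta^\varepsilon$ is a martingale bounded in $L^2$. Since $r_n\to\infty$, it follows that

$$\mathsf P_{u,x}\{u_t\to+\infty\}\ge\left(1-Kn_0^{-1/4}\right)\mathsf P_{u,x}\{u_{t_{n_0}}\ge r_{n_0}\}.$$

The drift on $[0,t_{n_0}]$ is bounded. With positive probability this interval contains any prescribed number of positive impulses and no negative ones, and each impulse has size at least $\varepsilon^3e^{-t_{n_0}}$. So the last probability is positive for all $(u,x)$. It also tends to $1$ as $u\to+\infty$. As $n_0$ can be arbitrarily large, both assertions follow. ∎

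**Conclusions.** Under conditions C1–C11 of [1] and the bound A4, a bounded Robbins–Monro gain guarantees convergence of the SAP for small $\varepsilon$ in every dimension exactly when $\omega(h)=o(h^{1/4})$. The exponent comes from the impulses: their conditional mean velocity has order $\varepsilon^{-1}$ and is balanced only over times of order $\varepsilon^4$. For centred impulses the criterion weakens to $\omega(h)\to0$.

The divergent solutions in Theorem 1(b) start on the plane $\theta=0$, while in Theorem 2 divergence has positive probability from every initial point. Thus some restriction on the gain is needed even on the line. We have not determined the exact restriction for $d=1$ or $d=2$ taken alone.

**References:**

1. Chabanyuk Ya. M. Stochastic approximation procedure with impulsive Markov perturbations / Ya. M. Chabanyuk, S. A. Semenyuk // Mathematical and Computer Modelling. Series: Physical and Mathematical Sciences. — 2011.
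2. Blankenship G. Stability and control of stochastic systems with wide-band noise disturbances. I / G. Blankenship, G. C. Papanicolaou // SIAM J. Appl. Math. — 1978. — Vol. 34. — P. 437—476.
3. Koroliuk V. S. Stochastic Systems in Merging Phase Space / V. S. Koroliuk, N. Limnios. — World Scientific, 2005.
4. Chabanyuk Ya. M. Continuous procedure of stochastic approximation in a semi-Markov medium / Ya. M. Chabanyuk // Ukrainian Math. J. — 2004. — Vol. 56. — P. 862—872.
5. Rosa V. Procedure of stochastic approximation for the diffusion process with semi-Markov switchings / V. Rosa, Ya. M. Chabanyuk // Ukr. Mat. Zh. — 2018. — Vol. 70, № 11. — P. 1563—1570.
6. Borkar V. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning / V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, S. Meyn. — arXiv:2110.14427.
7. Liu S. D. The ODE method for stochastic approximation and reinforcement learning with Markovian noise / S. D. Liu, S. Chen, S. Zhang // J. Mach. Learn. Res. — 2025. — Vol. 26.
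8. Lauand C. K. Revisiting step-size assumptions in stochastic approximation / C. K. Lauand, S. Meyn. — arXiv:2405.17834.
9. Korostelev A. P. A criterion for convergence of continuous stochastic approximation procedures / A. P. Korostelev // Teor. Veroyatnost. i Primenen. — 1977. — Vol. 22, № 3. — P. 595—602.
10. Kushner H. J. Stochastic Approximation and Recursive Algorithms and Applications / H. J. Kushner, G. G. Yin. — 2nd ed. — New York : Springer, 2003.
11. Gromov M. Partial Differential Relations / M. Gromov. — Berlin : Springer, 1986.
12. Michor P. W. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms / P. W. Michor, D. Mumford // Doc. Math. — 2005. — Vol. 10. — P. 217—245.

Побудовано скалярний контрприклад до теореми Чабанюка і Семенюка про збіжність процедури стохастичної апроксимації з імпульсними марковськими збуреннями. За однієї додаткової умови на збурення функції Ляпунова доведено, що для обмеженої нормуючої функції твердження цієї теореми справджується в усіх розмірностях тоді й лише тоді, коли відносний середній модуль неперервності цієї функції є $o(h^{1/4})$.

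Ключові слова: *процедура стохастичної апроксимації, марковські перемикання, імпульсне збурення, модуль неперервності.*
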